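\documentclass[twoside]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[left=2cm,right=2cm,top=2cm,bottom=2cm]{geometry}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{example}{Example}[section]
\newcommand{\qed}{\hfill$\Box$\par\medskip}
\newenvironment{Proof}{\noindent{\sc Proof.}}{\qed}

\def\RR{{\mathbb R}}
\def\ZZ{{\mathbb Z}}
\def\BB{{\mathbb B}}
\def\EE{{\mathbb E}}
\def\F{{\mathcal F}}
\def\B{{\mathcal B}}
\def\G{{\mathcal G}}
\def\K{{\mathcal K}}
\def\R{{\mathcal R}}
\def\dist{\mathsf{dist}}
\def\supp{\mathsf{supp}}
\def\Prob{\mathsf{Prob}}
\def\err{\mathsf{err}}
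\def\pair{\mathsf{pair}}
\def\cut{\mathsf{cut}}

\title{Limits of Active Clustering for Touching Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how accurately classes that touch one another can be recovered from $M$ unlabeled points and $Q$ label queries.
Each class is an $\alpha$-dimensional measure satisfying an isoperimetric inequality, and discarding a mass $O(\eta^\beta)$, $1\le\beta\le\alpha$, leaves the classes at distance $2\eta$ from each other.
The cluster guarantee of Cloninger and Mhaskar requires $\beta=\alpha$.
We prove that, up to logarithmic factors, every method has an expected $F$-score that falls short of $1$ by at least
$$M^{-\beta/\alpha}+(QM^{\beta-1})^{-1/(\alpha-1)}$$
in the worst case, even for two classes that are isometric copies of a prescribed measure.
A polynomial time algorithm based on minimum cuts attains this rate, again up to logarithmic factors.
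One label per class is enough whenever the discarded mass is $o(\eta)$, and no bounded number of labels is enough if it is only $O(\eta)$.
We also find the optimal rate for randomly placed labels.
\end{abstract}

\section{Introduction}\label{sec:intro}

The purpose of this paper is to determine how far the guarantees for cautious active clustering in \cite{CM} can be extended to classes without a minimal separation.
Section~\ref{sec:problem} states the question and our answer.
Section~\ref{sec:motivation} gives an informal derivation of the rate, and Section~\ref{sec:touching} explains what has to be overcome in order to prove it.
Earlier work is discussed in Section~\ref{sec:prior}, and Section~\ref{sec:outline} describes the rest of the paper.

\subsection{Active learning with touching classes}\label{sec:problem}

Let $\mu^*=\mu_1+\cdots+\mu_K$ be a probability measure on $\RR^q$, where $\mu_k$ represents the $k$-th class and a ball of radius $t$ centered on the support has mass comparable to $t^\alpha$.
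A learner sees $M$ points drawn from $\mu^*$ and may ask for the classes of a few of them.
Cloninger and Mhaskar \cite{CM} proposed to separate the supports of the $\mu_k$ using the unlabeled points, and then to spend one query on each support.
To allow for classes that touch, they introduced the notion of \emph{fine structure}: for each small $\eta$, the support consists of clusters at mutual distance at least $2\eta$ and a remainder whose mass tends to $0$ with $\eta$.
We write $\omega(\eta)$ for the least possible mass of this remainder.

Their theorems use much more than $\omega(\eta)\to0$.
The hypotheses of \cite[Theorem~3.2]{CM}, on which the $F$-score guarantee \cite[Theorem~3.3]{CM} rests, imply that the remainder has mass $O(\eta^\alpha)$.
Moreover, the conclusion places the entire support in a union of sets at mutual distance $\eta$.
Hence the hypotheses cannot hold for two connected classes that touch.
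It is natural to ask how slowly $\omega$ may decay before one label per class ceases to be enough, and what further labels can achieve.

We answer both questions for classes that have no bottlenecks of their own, in the sense of Definition~\ref{def:measures}.
Suppose that $\omega(\eta)=O(\eta^\beta)$, where $1\le\beta\le\alpha$.
One may think of $\beta$ as the codimension of the contact between the classes.
Up to powers of $\log M$, the best guarantee for the $F$-score $\F$ with $Q$ queries is
\begin{equation}\label{eq:rate}
\EE(1-\F)\approx M^{-\beta/\alpha}+\left(QM^{\beta-1}\right)^{-1/(\alpha-1)}.
\end{equation}
The first term would be present even if all the points were labeled.
In the second, labels and unlabeled points enter only through the product $QM^{\beta-1}$.
Thus doubling the unlabeled sample is worth as much as multiplying the label budget by $2^{\beta-1}$.
At $\beta=1$ it is worth nothing, and this is exactly where one label per class stops being enough.

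\subsection{Motivation for our approach}\label{sec:motivation}

The following heuristic is not used in the proofs.
A sample of size $M$ shows the support at resolution $\eta=M^{-1/\alpha}$.
At this resolution, the classes appear to be glued along a surface of area at most $P=\omega(\eta)/\eta=\eta^{\beta-1}$.
Such a surface can enclose $N$ pieces of diameter $\rho$ if $N\rho^{\alpha-1}=P$.
If the sample cannot tell how the classes continue across the surface, then each piece needs its own query.
With $N=2Q$, half of the pieces remain undecided, and their total mass is of order
$$N\rho^\alpha=\rho P=(P^\alpha/N)^{1/(\alpha-1)}.$$
This is the second term in \eqref{eq:rate}.

\subsection{Separation of touching measures}\label{sec:touching}

Two examples show the difference between the cases $\beta=1$ and $\beta>1$.

\begin{example}\label{ex:cross}{\rm
Let $\xi$ be uniformly distributed on $[0,1]^2$.
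Consider the two crossing sheets $(\xi,\pm(\xi_1-1/2))$, and the two folded sheets $(\xi,\pm|\xi_1-1/2|)$.
In both cases $\omega(\eta)=O(\eta)$.
The two pairs of classes have the same $\mu^*$, so no amount of unlabeled data distinguishes them.
\qed}\end{example}

\begin{example}\label{ex:edge}{\rm
Two tangent discs in the plane have $\alpha=2$, $\beta=3/2$.
Two solid cubes that share an edge have $\alpha=3$, $\beta=2$.
In each case the support is connected, but it is much cheaper to cut it between the classes than through one of them.
For $\alpha=3$, $\beta=2$, the worst case rate \eqref{eq:rate} is $M^{-1/2}$ with one label per class.
It decreases like $(QM)^{-1/2}$ as $Q$ grows, and reaches the fully supervised rate $M^{-2/3}$ at $Q=M^{1/3}$.
\qed}\end{example}

There are two obstacles to proving \eqref{eq:rate}.
\begin{enumerate}
\item If $\beta>1$, the classes cannot meet along a hypersurface as they do in Example~\ref{ex:cross}.
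They must keep a gap comparable to the spacing of the sample, and polynomially many sample points lie along that gap.
A lower bound has to hide the continuation of the classes from every statistic of these points.
We use the graphs of $g$ and $-g$, where $g$ is built from many small bumps with random signs.
A sample point reveals only the relative signs of the bumps that it meets, and this information does not percolate across a wall of logarithmic thickness.
\item For the upper bound, the connected components of a neighborhood graph are of no use, since one contact merges two classes.
We join two points only if every cut between them is expensive, with the cost of an edge decaying like a Riesz kernel away from the two points.
This test never separates nearby points of the same class, and it separates points of different classes outside a set of mass $O(\rho P)$.
\end{enumerate}

\subsection{Relation to prior work}\label{sec:prior}

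The approach of \cite{CM} was carried over to compact metric spaces by Mhaskar and O'Dowd \cite{MO}.
The number of samples needed to find the support at resolution $1/n$ has been reduced from order $n^{2\alpha}\log n$ to order $n^\alpha\log n$; see \cite{MO,MOT}.
These works exhibit well separated pieces of the estimated support.
To our knowledge, they do not bound the number of labels needed to find the pieces when the classes touch.

The exponent in the endpoint case $\beta=1$ is known from nonparametric active learning.
Castro and Nowak \cite{CN} found minimax rates for boundaries of codimension one.
Dasarathy, Nowak and Zhu \cite{DNZ} attained the rate for box-counting boundaries, up to logarithms, by bisecting paths in a graph, following Afshani et al.\ \cite{Af}.
Our queries are chosen by the same bisection, on a different graph.
The decay of $\omega$ is close to the probabilistic Lipschitz condition used in \cite{UWB}.
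Singh, Nowak and Zhu \cite{SNZ} showed that the value of unlabeled data depends on how a fixed margin between clusters compares with the sample spacing.
We have not found the product law in \eqref{eq:rate}, or the rate $M^{-(\beta-1)/(\alpha-1)}$ for one label per class, in earlier work.

Intersecting \emph{smooth} manifolds can be separated by means of tangent planes or angle constraints \cite{ALZ,GHL}; see \cite{CL} for recent minimax results in that setting.
Like \cite{CM}, we assume no smoothness.

Several of our tools are borrowed.
Minimum cuts were brought into semi-supervised learning by Blum and Chawla \cite{BC}.
The connection between Poincar\'e inequalities, families of curves and Riesz kernels is due to Semmes \cite{Se} and Heinonen and Koskela \cite{HK}, and it was studied through the max-flow min-cut theorem in \cite{FO,DEKS}.
Lemma~\ref{lem:same} is a discrete statement of the same kind.
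The splitting of a potential in Lemma~\ref{lem:different} follows Hedberg \cite{He}.
The lower bound uses colored bumps as in Assouad's embedding \cite{As}, together with a noiseless form of the information percolation argument of \cite{AB,PW}.

\subsection{Outline}\label{sec:outline}

Section~\ref{sec:notation} contains the definitions, and Section~\ref{sec:main} the theorems.
The algorithm that matches the lower bound is described in Section~\ref{sec:alg}.
All proofs are in Section~\ref{sec:proofs}.

\section{Notation and definitions}\label{sec:notation}

As in \cite{CM}, distances are measured in the $\ell^\infty$ norm, which we denote by $|\cdot|$.
We write $\BB(x,t)$ for the closed ball, and $\BB(W,t)=\{x:\dist(x,W)\le t\}$ for a set $W$.
The number of elements of a finite set $D$ is $\#D$.
Throughout, $\alpha>1$, $1\le\beta\le\alpha$, $M\ge2$ and $1\le Q\le M$.

\medskip
\noindent\textbf{Constant convention}

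\smallskip
\textit{The letters $c,c_1,\dots$ stand for positive constants that may change from one occurrence to the next.
In the upper bounds they depend only on $\alpha$ and the parameter $A$ below.
In the lower bounds they depend only on $\alpha$ and the parameters $p$, $a$ of Theorem~\ref{thm:lower}.
The constants $C_1,C_2,c_*$ keep their values.}

\subsection{Measures}\label{sec:measures}

\begin{definition}\label{def:measures}
Let $A\ge1$, and let $\nu$ be a nonzero Borel measure with compact support.\\
{\rm (a)} We call $\nu$ \textbf{$A$-regular} if $\nu(\BB(x,t))\le At^\alpha$ for all $x$ and all $t>0$, and $\nu(\BB(x,t))\ge t^\alpha/A$ for $x\in\supp(\nu)$ and $0<t\le1$.\\
{\rm (b)} We call $\nu$ \textbf{$A$-cohesive} if, for $x\in\supp(\nu)$, $0<\eta\le s$, and Borel sets $E,F$ with $\dist(E,F)\ge2\eta$,
\begin{equation}\label{eq:cohesive}
\min\bigl\{\nu(E\cap\BB(x,s)),\ \nu(F\cap\BB(x,s))\bigr\}\le \frac{As}{\eta}\,\nu\bigl(\BB(x,As)\setminus(E\cup F)\bigr).
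\end{equation}
\end{definition}

Regularity is the detectability condition of \cite{CM}, which we impose on each class.
Cohesion is a relative isoperimetric inequality.
It is not assumed in \cite{CM}, but some such condition is needed to tell a contact between two classes from a bottleneck within one.

\begin{example}\label{ex:cube}{\rm
Lebesgue measure on $[0,1]^p$ is regular with $\alpha=p$, and it is cohesive.
Indeed, let $f$ be the function $\dist(\cdot,E)/\eta-1/2$, truncated to take values in $[0,1]$.
It equals $0$ near $E$ and $1$ near $F$.
The left side of \eqref{eq:cohesive} is at most $\inf_{z\in\RR}\int|f-z|$, the integral being taken over the box $\BB(x,s)\cap[0,1]^p$.
By the $L^1$ Poincar\'e inequality, this is at most a constant times $s\int|\nabla f|$, which gives \eqref{eq:cohesive}.
The same argument applies to compact connected Riemannian manifolds and to bounded connected Lipschitz domains.
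Up to the value of $A$, both properties are preserved by bi-Lipschitz maps, and by densities bounded above and below.
\qed}\end{example}

\begin{definition}\label{def:model}
A \textbf{model} is a finite family $(\mu_1,\dots,\mu_K)$ of measures on $\RR^q$ whose sum $\mu^*$ is a probability measure with support of diameter at most $1$.
Its \textbf{remainder function} is
$$
\omega(t)=\inf\left\{\sum_{k=1}^K\mu_k(\RR^q\setminus S_k)\ :\ S_1,\dots,S_K \text{ Borel},\ \dist(S_j,S_k)\ge2t\text{ for }j\ne k\right\}.
$$
The model is \textbf{admissible} if every $\mu_k$ is $A$-regular and $A$-cohesive.
We denote by $\mathcal M(\alpha,\beta,A)$ the set of admissible models with $\omega(t)\le At^\beta$ for $0<t\le1$.
\end{definition}

We write $X_k=\supp(\mu_k)$ and $X=\supp(\mu^*)$.
If the $X_k$ overlap only in null sets, then $\omega(t)$ is the infimal mass of the remainder in the classical fine structure of \cite[Definition~2.1]{CM}.
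In an admissible model, each class has mass at least $1/A$.
Hence $K\le A$ and $\mu^*(\BB(x,t))\le A^2t^\alpha$.

\subsection{$F$-score}\label{sec:fscore}

A labeled point $(x,y)$ is drawn from the model if $\Prob(x\in E,\ y=k)=\mu_k(E)$.
A classifier is a Borel function $h$ on $\RR^q$ with finitely many values, all positive integers.
Its clusters are the sets $H_j=\{h=j\}$, and its micro-averaged $F$-score is
\begin{equation}\label{eq:fscore}
\F(h)=\sum_j\mu^*(H_j)\max_{1\le k\le K}\frac{2\mu_k(H_j)}{\mu^*(H_j)+\mu_k(\RR^q)}.
\end{equation}
This is the score of \cite{CM}, computed against the whole classes as in \cite[Remark~3.2]{CM}.
We also write $\err(h)=\Prob(h(x)\ne y)$.
Lemma~\ref{lem:fscore} shows that $1-\F(h)\le2\,\err(h)$.
Lower bounds for $1-\F$ therefore apply to $\err$, and upper bounds for $\err$ apply to $1-\F$.

\subsection{Learners}\label{sec:learners}

Let $(x_i,y_i)$, $1\le i\le M$, be drawn independently from the model.
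A \emph{learner with budget $Q$} sees $x_1,\dots,x_M$, asks for at most $Q$ of the labels $y_i$, and returns a classifier $h$.
It may be randomized, and each query may depend on the earlier answers.
It is \emph{passive} if it uses no labels other than $y_1,\dots,y_Q$.

\section{Main theorems}\label{sec:main}

Our first theorem is the lower bound.
We say that a model \emph{consists of two copies of $\nu$} if $K=2$ and each $\mu_k$ is the image of $\nu/2$ under an isometric embedding.

\begin{theorem}\label{thm:lower}
Let $\nu$ be an $a$-regular probability measure on $\RR^p$ whose support has diameter at most $1$, and let $q\ge2p+2$.
There is $A_0=A_0(\alpha,p,a)$ with the following properties.
Let $\mathcal T$ be the set of models on $\RR^q$ that consist of two copies of $\nu$ and satisfy $\omega(t)\le A_0t^\beta$ for $0<t\le1$.\\
{\rm (a)} For every learner with budget $Q$, there is a model in $\mathcal T$ for which
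\begin{equation}\label{eq:lower}
\EE(1-\F(h))\ge c\left\{M^{-\beta/\alpha}+\left(\frac{1}{QM^{\beta-1}(\log M)^\alpha}\right)^{1/(\alpha-1)}\right\}.
\end{equation}
{\rm (b)} For every passive learner with budget $Q$, there is a model in $\mathcal T$ for which
\begin{equation}\label{eq:lowerpassive}
\EE(1-\F(h))\ge c(\log M)^{-\alpha/(\alpha-1)}\min\left\{(QM^{\beta-1})^{-1/\alpha},\ M^{-(\beta-1)/(\alpha-1)}\right\}.
\end{equation}
{\rm (c)} Let $\beta=1$.
For each $Q$ there is a finite family in $\mathcal T$, independent of $M$, over which the average of $\EE(1-\F(h))$ is at least $cQ^{-1/(\alpha-1)}$ for every learner with budget $Q$.
\end{theorem}

The learner may know $\nu$.
Thus no assumption on the intrinsic geometry or the density of the individual classes can improve on \eqref{eq:lower}.

The next two theorems show that these bounds are attained.
They use the resolution
\begin{equation}\label{eq:eta}
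\eta_M=\left(\frac{4C_1\log M}{M}\right)^{1/\alpha},
\end{equation}
where $C_1=C_1(\alpha,A)$ is sufficiently large.
The learners run in polynomial time and do not know $K$.

\begin{theorem}\label{thm:one}
There is a learner, depending only on $\alpha$, $A$ and $M$, such that for every admissible model it makes at most $K$ queries with probability at least $1-1/M$, and
\begin{equation}\label{eq:one}
\EE\,\err(h)\le c\left\{\left(\frac{\omega(10\eta_M)}{\eta_M}\right)^{\alpha/(\alpha-1)}+\frac1M\right\}.
\end{equation}
The same bound for $\EE(1-\F(h))$ is attained without any queries.
\end{theorem}

\begin{rem}\label{rem:threshold}{\rm
If $\omega(t)=o(t)$, the right side of \eqref{eq:one} tends to $0$, so that one label per class is enough.
On the other hand, fix $Q$ and a learner with budget $Q$ for each $M$.
Theorem~\ref{thm:lower}(c) gives a single model with $\omega(t)=O(t)$, consisting of two copies of a cube, for which $\limsup_{M\to\infty}\EE(1-\F(h))>0$.
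For cohesive classes, the bound $O(\eta^\alpha)$ required in \cite{CM} can therefore be relaxed to $o(\eta)$, but not to $O(\eta)$.
\qed}\end{rem}

\begin{theorem}\label{thm:upper}
{\rm (a)} There is a learner with budget $Q$ such that, for every model in $\mathcal M(\alpha,\beta,A)$,
\begin{equation}\label{eq:upper}
\EE(1-\F(h))\le c\left\{\left(\frac{\log M}{M}\right)^{\beta/\alpha}+\left(\frac{(\log M)^{\beta+2}}{QM^{\beta-1}}\right)^{1/(\alpha-1)}\right\}.
\end{equation}
If $Q\ge A$, the same bound can be attained for $\EE\,\err(h)$.\\
{\rm (b)} There is a passive learner with budget $Q$ such that, for every model in $\mathcal M(\alpha,\beta,A)$,
\begin{equation}\label{eq:upperpassive}
\EE(1-\F(h))\le c\min\left\{\left(\frac{(\log M)^{\beta}}{QM^{\beta-1}}\right)^{1/\alpha},\ \left(\frac{\log M}{M}\right)^{(\beta-1)/(\alpha-1)}\right\}.
\end{equation}
\end{theorem}

If the measure $\nu$ in Theorem~\ref{thm:lower} is cohesive, then $\mathcal T\subseteq\mathcal M(\alpha,\beta,A)$ for all large $A$.
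With Example~\ref{ex:cube}, we obtain the minimax rates.

\begin{cor}\label{cor:minimax}
Let $\alpha\ge2$ be an integer, $q\ge2\alpha+2$, and let $A$ be sufficiently large in terms of $\alpha$.
Up to constants and powers of $\log M$, the infimum over learners with budget $Q$ of $\sup_{\mathcal M(\alpha,\beta,A)}\EE(1-\F(h))$ is
$$M^{-\beta/\alpha}+(QM^{\beta-1})^{-1/(\alpha-1)}.$$
For passive learners it is $\min\{(QM^{\beta-1})^{-1/\alpha},\ M^{-(\beta-1)/(\alpha-1)}\}$.
\end{cor}

\begin{rem}\label{rem:passive}{\rm
Let $1<\beta<\alpha$, and ignore logarithms.
Queries improve the rate from the start, and $M^{1-\beta/\alpha}$ of them are necessary and sufficient to match a fully labeled sample.
Random labels do not improve on unsupervised clustering until there are $M^{(\beta-1)/(\alpha-1)}$ of them, and they match a fully labeled sample only when there are about $M$.
\qed}\end{rem}

\begin{rem}\label{rem:metric}{\rm
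The constants in Theorems~\ref{thm:one} and \ref{thm:upper} do not depend on $q$.
Their proofs use only the metric, so they hold also in the compact metric spaces considered in \cite{MO}.
\qed}\end{rem}

\section{Algorithmic considerations}\label{sec:alg}

In this section $\eta=\eta_M$, and $\rho\in[\eta,1]$ is a parameter.
We assume that $\eta\le1/10$.
Otherwise $M$ is bounded, and a constant classifier satisfies Theorems~\ref{thm:one} and \ref{thm:upper}.

The sample is used in two parts.
The points $x_i$ with $i>M/2$ define the test in Section~\ref{sec:link}.
The points $x_1,\dots,x_m$, where
\begin{equation}\label{eq:m}
m=\lceil C_1\rho^{-\alpha}\log M\rceil\le M/2,
\end{equation}
are called \emph{anchors}, and only anchors are queried.
Section~\ref{sec:queries} explains how the queries are chosen, and Section~\ref{sec:extend} how the labels are extended to other points.

\subsection{Linking two points}\label{sec:link}

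Choose greedily a maximal subset $V$ of $\{x_i:i>M/2\}$ with mutual distances greater than $\eta$.
Join two distinct points of $V$ by an edge if their distance is at most $6\eta$.
Let $v(x)$ be the point of $V$ nearest to $x$, with ties broken by index.
Put
\begin{equation}\label{eq:kernel}
\Psi(x,v)=\begin{cases}\left(\dfrac{\eta}{\eta+|x-v|}\right)^{\alpha-1},&\text{if }|x-v|\le2(A+2)\rho,\\[2ex] 0,&\text{otherwise.}\end{cases}
\end{equation}
Given $x,z\in\RR^q$, assign to the edge $\{v,v'\}$ the capacity $\Psi(x,v)+\Psi(x,v')+\Psi(z,v)+\Psi(z,v')$.
Let $\cut(x,z)$ be the least total capacity of the edges leaving a set $U\subseteq V$ with $v(x)\in U$ and $v(z)\notin U$.
If $v(x)=v(z)$, let $\cut(x,z)=\infty$.
We say that $x$ and $z$ are \emph{linked} if
\begin{equation}\label{eq:link}
|x-z|\le\rho\quad\text{and}\quad\cut(x,z)\ge\theta,\qquad\text{where }\theta=(4A+12)^{-\alpha-2}.
\end{equation}

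\subsection{Choosing the queries}\label{sec:queries}

For Theorem~\ref{thm:one} we take $\rho=1$ and go through the anchors in order.
An anchor becomes a \emph{representative} if it is not linked to any earlier representative.
Only the representatives are queried.

With a larger budget we take a smaller $\rho$, and find the labels of all the anchors by Algorithm~\ref{alg:bisect}.
A passive learner with $Q\ge m$ is given these labels.

\begin{algorithm}[ht]
\caption{Labeling the anchors}\label{alg:bisect}
\begin{algorithmic}
\State $\Gamma\gets$ the graph on the anchors whose edges are the linked pairs
\State Query the first $\lceil C_1\log M\rceil$ anchors
\While{a simple path in $\Gamma$ joins two queried anchors with different labels}
\While{the path has more than one edge}
\State Query its middle vertex, and keep a half whose ends have different labels
\EndWhile
\State Delete the remaining edge from $\Gamma$
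\EndWhile
\State Give each anchor the label of the queried anchors in its component, or the label $1$ if there are none
\end{algorithmic}
\end{algorithm}

If a further query would exceed the budget, the learner stops and returns a constant classifier.

\subsection{Classification of the remaining points}\label{sec:extend}

We let $h(x)$ be the label of the first anchor linked to $x$.
For Theorem~\ref{thm:one} we use instead the first representative linked to $x$.
If there is no such point, $x$ receives the label of $x_1$.

\subsection{Computational complexity}\label{sec:complexity}

The graph on $V$ is built with $O(qM^2)$ operations.
Each test \eqref{eq:link} is one maximum flow computation on this graph, which has at most $M$ vertices and bounded degree.
At most $m^2$ tests are needed to build $\Gamma$, and at most $m$ to evaluate $h$ at a point.
We have not tried to optimize these counts or the threshold $\theta$.

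\section{Proofs}\label{sec:proofs}

Section~\ref{sec:background} lists the standard facts that we use.
Section~\ref{sec:prep} treats the $F$-score, the construction for the lower bound, and the test \eqref{eq:link}, in that order.
The theorems are proved in Section~\ref{sec:mainproofs}.

\subsection{Background}\label{sec:background}

The following statements are the weak type inequality for the maximal function \cite[Theorem~7.4]{Ru} and a form of the Chernoff bound \cite{HR}.

\begin{prop}\label{prop:background}
{\rm (a)} Let $\lambda$ be a finite measure on $\RR$, and $s>0$.
The set of $r$ such that $\lambda([r-t,r+t])>2ts$ for some $t>0$ has Lebesgue measure at most $3\lambda(\RR)/s$.\\
{\rm (b)} If $Z$ is a binomial random variable and $s\ge6\,\EE Z$, then $\Prob(Z\ge s)\le2^{-s}$.
\end{prop}

We also need the usual packing estimate.
In an admissible model, let $0<t\le1$, and consider points of $X$ with mutual distances greater than $t$.
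The balls of radius $t/2$ about them are disjoint, and each has mass at least $(t/2)^\alpha/A$.
Therefore a ball of radius $s$ contains at most
\begin{equation}\label{eq:packing}
A^3(1+2s/t)^\alpha
\end{equation}
of these points.
In particular, each $X_k$ is covered by $ct^{-\alpha}$ balls of radius $t$ centered in $X_k$, and the graph on $V$ has degrees at most $\Delta=13^\alpha A^3$.

\subsection{Preparatory results}\label{sec:prep}

Let $(x,y)$ and $(x',y')$ be drawn independently from the model.
We denote by $\pair(h)$ the probability that exactly one of the equalities $h(x)=h(x')$ and $y=y'$ holds.

\begin{lemma}\label{lem:fscore}
For every classifier $h$, we have $\pair(h)/4\le1-\F(h)\le2\,\err(h)$.
\end{lemma}

\begin{Proof}
Let $\lambda$ be the law of $(x,y)$.
Regard $H_j$ and $L_k=\{y=k\}$ as events, with $L_k$ empty for $k>K$.
Then
$$1-\F(h)=\sum_j\lambda(H_j)d_j,\qquad d_j=\min_{1\le k\le K}\frac{\lambda(H_j\triangle L_k)}{\lambda(H_j)+\lambda(L_k)}.$$
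We have $\lambda(H_j)d_j\le\lambda(H_j\triangle L_j)$ for every $j$, and these last quantities add up to $2\,\err(h)$.

For the other inequality, fix $H=H_j$ of positive mass, and let $L$ attain the minimum defining $d_j$.
Then $\lambda(H\triangle L)\le2d_j$, and
$$d_j=1-\frac{2\lambda(H\cap L)}{\lambda(H)+\lambda(L)}\ge1-\frac{2\lambda(H\cap L)}{\lambda(H)+\lambda(H\cap L)}\ge\frac{\lambda(H\setminus L)}{2\lambda(H)}.$$
If $(x,y)\in H\cap L$, exactly one of the two equalities holds if and only if $(x',y')\in H\triangle L$.
So the case $x\in H$ contributes at most $\lambda(H\setminus L)+\lambda(H)\lambda(H\triangle L)\le4\lambda(H)d_j$ to $\pair(h)$.
\end{Proof}

We turn to the models for Theorem~\ref{thm:lower}.
By appending zero coordinates, we may assume that $q=2p+2$.
The construction starts from a number $\eta\in[0,1]$ and a nonempty closed set $W\subset\RR^p$, called the \emph{wall}.
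The complement of $W$ is divided into finitely many disjoint open sets, called \emph{rooms}, all of which have color $0$.
Put $b=(p+1)\eta$.
For $j=1,\dots,p+1$, the \emph{bricks} of color $j$ are the open cubes
$$j\eta(1,\dots,1)+b\left(\mathbf n+(0,1)^p\right),\qquad\mathbf n\in\ZZ^p.$$
If $\eta=0$, there are no bricks.
A \emph{patch} is a room or a brick.
Distinct patches of the same color are disjoint.

Let $e_0,\dots,e_{p+1}$ be the standard basis of $\RR^{p+2}$.
Given a sign $\sigma_O\in\{-1,1\}$ for each patch $O$, define
\begin{equation}\label{eq:g}
g_\sigma(\xi)=\sum_O\sigma_O\psi_O(\xi)\,e_{\mathrm{color}(O)},\qquad\psi_O(\xi)=\min\{1/2,\ \dist(\xi,\RR^p\setminus O)\}.
\end{equation}
The two classes of the model $\mu^\sigma$ are the images of $\nu/2$ under the maps $\xi\mapsto(\xi,\pm g_\sigma(\xi))$.
We label them by the signs $\pm1$.
Only the finitely many patches that meet $\supp(\nu)$ affect the model.

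\begin{lemma}\label{lem:models}
Each $\mu^\sigma$ is a model that consists of two copies of $\nu$.
Its remainder function satisfies $\omega(t)=0$ for $0<t\le\eta/4$, and $\omega(t)\le\nu(\BB(W,2t))$ for $0<t\le1/4$.
\end{lemma}

\begin{Proof}
Write $g=g_\sigma$.
Each $\psi_O$ is $1$-Lipschitz.
If $\xi\in O$ and $\xi'\in O'$ for distinct patches of the same color, then the segment between $\xi$ and $\xi'$ contains a point outside both.
Hence $\psi_O(\xi)+\psi_{O'}(\xi')\le|\xi-\xi'|$.
Thus each coordinate of $g$ is $1$-Lipschitz, and the maps $\xi\mapsto(\xi,\pm g(\xi))$ are isometric embeddings for the $\ell^\infty$ norm.
Since $|g|\le1/2$, the support of the model has diameter at most $1$.

Next we show that
\begin{equation}\label{eq:gsize}
|g(\xi)|=\max_O\psi_O(\xi)\ge\max\bigl\{\eta/2,\ \min(1/2,\dist(\xi,W))\bigr\}.
\end{equation}
The boundary of every room lies in $W$, which accounts for the second term.
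If $\eta>0$, each coordinate of $\xi$ is at distance less than $\eta/2$ from at most one of the $p+1$ sets $j\eta+b\ZZ$.
There are only $p$ coordinates.
So for some color $j$, the point $\xi$ lies in a brick and is at distance at least $\eta/2$ from its complement.
This proves \eqref{eq:gsize}.

The distance between $(\xi,g(\xi))$ and $(\xi',-g(\xi'))$ is at least
$$\max\bigl\{|\xi-\xi'|,\ 2|g(\xi)|-|\xi-\xi'|\bigr\}\ge|g(\xi)|.$$
Keeping the parts of the two graphs on which $|g|\ge2t$, we get $\omega(t)\le\nu(\{|g|<2t\})$.
The assertions about $\omega$ now follow from \eqref{eq:gsize}.
\end{Proof}

Now let the $\sigma_O$ and $y_1,\dots,y_{M+2}$ be uniform random signs, and let $\xi_1,\dots,\xi_{M+2}$ have law $\nu$, all independently.
Put $x_i=(\xi_i,y_ig_\sigma(\xi_i))$.
Given $\sigma$, the pairs $(x_i,y_i)$ are independent draws from $\mu^\sigma$.
The learner is run on the first $M$ of them, and the last two serve as test points.
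Join two indices $i,j$ if $\xi_i$ and $\xi_j$ lie in a common patch, and let $\K$ be the connected component of the index $M+1$.

\begin{lemma}\label{lem:flip}
Let $\Omega$ be the event that $\K$ contains neither $M+2$ nor a queried index.
The average over $\sigma$ of $\EE(1-\F(h))$ is at least $\Prob(\Omega)/8$.
\end{lemma}

\begin{Proof}
Condition on all the $\xi_i$ and on the internal randomness of the learner.
This fixes $\K$.
Reverse $y_i$ for every $i\in\K$, and reverse $\sigma_O$ for every patch $O$ that contains some $\xi_i$ with $i\in\K$.
This is a measure preserving involution of the signs.

If $i\in\K$, both $y_i$ and $g_\sigma(\xi_i)$ change sign.
If $i\notin\K$, then $\xi_i$ lies in none of the reversed patches, and neither changes.
Hence every $x_i$ is unchanged.
On $\Omega$, the learner therefore makes the same queries, receives the same answers, and returns the same $h$.
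So the involution maps $\Omega$ onto itself, and on $\Omega$ it preserves $h(x_{M+1})$ and $h(x_{M+2})$ while reversing $y_{M+1}y_{M+2}$.
It follows that $\EE\,\pair(h)\ge\Prob(\Omega)/2$.
Lemma~\ref{lem:fscore} completes the proof.
\end{Proof}

The next lemma supplies walls of small mass.
Let $c_*=6^{-\alpha}a^{-2}$.

\begin{lemma}\label{lem:walls}
Let $N\ge1$ be an integer, $\rho>0$, $N\rho^\alpha\le c_*$, and $0\le w\le\rho/2$.
There are points $u_1,\dots,u_N\in\supp(\nu)$ with mutual distances greater than $6\rho$, and radii $r_1,\dots,r_N\in[\rho,2\rho]$, such that the set
\begin{equation}\label{eq:wall}
W=\bigcup_{j=1}^N\bigl\{\xi:\ r_j-w\le|\xi-u_j|\le r_j+w\bigr\}
\end{equation}
satisfies
\begin{equation}\label{eq:wallmass}
\nu(\BB(W,2t))\le c\left(N\rho^{\alpha-1}(w+t)+t^\alpha\right),\qquad t>0.
\end{equation}
\end{lemma}

\begin{Proof}
Fix $u_0\in\supp(\nu)$, and define $R\le1$ by $R^\alpha=N\rho^\alpha/c_*$.
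A maximal subset of $\supp(\nu)\cap\BB(u_0,R)$ with mutual distances greater than $6\rho$ has at least $R^\alpha/(a^2(6\rho)^\alpha)=N$ elements.
Choose $u_1,\dots,u_N$ among them.

Let $\lambda$ be the image under $\xi\mapsto|\xi-u_j|$ of the restriction of $\nu$ to $\BB(u_j,3\rho)$.
Its mass is at most $a(3\rho)^\alpha$.
Proposition~\ref{prop:background}(a) with $s=6\lambda(\RR)/\rho$ gives $r_j\in[\rho,2\rho]$ such that
$$\nu\bigl(\{\xi:\ r_j-t\le|\xi-u_j|\le r_j+t\}\bigr)\le c\rho^{\alpha-1}t,\qquad0<t\le\rho.$$
Summing over $j$ proves \eqref{eq:wallmass} if $w+2t\le\rho$.
Otherwise $t>\rho/4$, and $\BB(W,2t)\subseteq\BB(u_0,R+14t)$.
This ball has mass at most $c(N\rho^\alpha+t^\alpha)\le c_1(N\rho^{\alpha-1}t+t^\alpha)$.
\end{Proof}

In the rest of this subsection, the model is admissible and the notation is that of Section~\ref{sec:alg}.
Let $\G$ be the event that every point of $X$ is within $\eta$ of some $x_i$ with $i>M/2$.
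Covering $X$ by $c\eta^{-\alpha}$ balls of radius $\eta/2$ centered in $X$, we obtain, for $C_1$ large,
\begin{equation}\label{eq:G}
1-\Prob(\G)\le c\eta^{-\alpha}\exp(-c_1M\eta^\alpha)\le1/M.
\end{equation}
We fix the points $x_i$, $i>M/2$, and assume that they lie in $X$ and that $\G$ holds.
Then $|x-v(x)|\le2\eta$ for every $x\in X$, and in particular
\begin{equation}\label{eq:nearest}
\Psi(x,v(x))\ge3^{1-\alpha}>\theta,\qquad x\in X.
\end{equation}
For $U\subseteq V$, let $\partial U$ be the set of both endpoints of all the edges leaving $U$.
For $D\subseteq V$, let
$$I_D(x)=\sum_{v\in D}\Psi(x,v).$$
In the definition of $\cut(x,z)$, the total capacity of the edges leaving $U$ lies between $I_{\partial U}(x)+I_{\partial U}(z)$ and $\Delta$ times this number.

\begin{lemma}\label{lem:same}
If $x,z\in X_k$ and $|x-z|\le\rho$, then $x$ and $z$ are linked.
\end{lemma}

\begin{Proof}
Suppose not.
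Then there is $U$ with $v(x)\in U$, $v(z)\notin U$, and $I_{\partial U}(x)+I_{\partial U}(z)<\theta$.
Let
$$T=\{u\in X_k:v(u)\in U\},\qquad Z=\{u\in X_k:v(u)\in\partial U\}.$$
If $u,u'\in X_k$ and $|u-u'|<2\eta$, then $v(u)$ and $v(u')$ are equal or adjacent.
Hence the sets $E=T\setminus Z$ and $F=X_k\setminus(T\cup Z)$ are at distance at least $2\eta$.

Let $\eta\le s\le2\rho$.
Every $v\in V\cap\BB(x,(A+2)s)$ has $\Psi(x,v)\ge(\eta/((A+3)s))^{\alpha-1}$.
Therefore
$$\mu_k(Z\cap\BB(x,As))\le A(2\eta)^\alpha\,\#\bigl(\partial U\cap\BB(x,(A+2)s)\bigr)<2^\alpha A(A+3)^{\alpha-1}\theta\,\eta s^{\alpha-1}.$$
Put $\epsilon=1/(A(1+2^\alpha))$.
We apply \eqref{eq:cohesive}, add the mass of $Z\cap\BB(x,s)$, and use the value of $\theta$, to get
\begin{equation}\label{eq:minority}
\min\bigl\{\mu_k(\BB(x,s)\cap T),\ \mu_k(\BB(x,s)\setminus T)\bigr\}<2^\alpha A(A+1)(A+3)^{\alpha-1}\theta s^\alpha\le\epsilon s^\alpha.
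\end{equation}

We claim that
\begin{equation}\label{eq:grow}
\mu_k(\BB(x,s)\setminus T)<\epsilon s^\alpha,\qquad\eta\le s\le2\rho.
\end{equation}
By \eqref{eq:nearest}, $v(x)\notin\partial U$.
So $X_k\cap\BB(x,\eta)\subseteq T$, and \eqref{eq:grow} holds for $s=\eta$.
If it holds for some $s\le\rho$, then for $s\le s'\le2s$,
$$\mu_k(\BB(x,s')\cap T)>(1/A-\epsilon)s^\alpha=\epsilon(2s)^\alpha\ge\epsilon(s')^\alpha.$$
By \eqref{eq:minority}, it then holds for $s'$.
This proves the claim.

The same argument with $z$ and $V\setminus U$ in place of $x$ and $U$ gives $\mu_k(\BB(z,\rho)\cap T)<\epsilon\rho^\alpha$.
Hence $\mu_k(\BB(z,\rho)\setminus T)>\epsilon(2\rho)^\alpha$.
Since $\BB(z,\rho)\subseteq\BB(x,2\rho)$, this contradicts \eqref{eq:grow}.
\end{Proof}

\begin{lemma}\label{lem:different}
Let $P=\omega(10\eta)/\eta$.
There is a Borel set $\B$, determined by the model, $V$, $\eta$ and $\rho$, such that
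\begin{equation}\label{eq:badmass}
\mu^*(\B)\le c\min\{\rho P,\ P^{\alpha/(\alpha-1)}\},
\end{equation}
and no point of $X_k\setminus\B$ is linked to a point of $X_j\setminus\B$ if $j\ne k$.
\end{lemma}

\begin{Proof}
Let $D$ be the set of $v\in V$ such that $\dist(v,X_k)\le8\eta$ for at least two values of $k$.
Put
$$\B=\{x:I_D(x)\ge\theta/(2\Delta)\}.$$
Let $x\in X_k\setminus\B$ and $z\in X_j\setminus\B$, with $j\ne k$.
The set $U=V\cap\BB(X_k,2\eta)$ contains $v(x)$.
It does not contain $v(z)$, for otherwise $v(z)\in D$, and \eqref{eq:nearest} would give $z\in\B$.
If an edge joins $v\in U$ to $v'\notin U$, then $v'\in X_i$ for some $i\ne k$, and both ends are within $8\eta$ of $X_k$ and of $X_i$.
Thus $\partial U\subseteq D$, and $\cut(x,z)\le\Delta(I_D(x)+I_D(z))<\theta$.
So $x$ and $z$ are not linked.

To bound $\#D$, let $S_1,\dots,S_K$ have mutual distances at least $20\eta$, and put $\lambda(E)=\sum_k\mu_k(E\setminus S_k)$.
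For $v\in D$, there are two values of $k$ with $\mu_k(\BB(v,9\eta))\ge\eta^\alpha/A$.
This ball meets at most one of the $S_k$, so that $\lambda(\BB(v,9\eta))\ge\eta^\alpha/A$.
By \eqref{eq:packing}, no point lies in more than $c$ of these balls.
Taking the infimum over the $S_k$, we obtain
\begin{equation}\label{eq:Dsize}
P_D:=\eta^{\alpha-1}\#D\le cP.
\end{equation}

We may assume that $D$ is not empty.
For $t>0$, let $I^t(x)$ be the part of the sum $I_D(x)$ that comes from points $v$ with $|x-v|\le t$.
Summation over dyadic annuli gives $\int_{\BB(v,t)}|x-v|^{1-\alpha}d\mu^*(x)\le ct$.
Consequently,
$$\int I^t\,d\mu^*\le ctP_D,\qquad 0\le I_D-I^t\le t^{1-\alpha}P_D.$$
If $t=2(A+2)\rho$, then $I_D=I^t$.
If $t=(4\Delta P_D/\theta)^{1/(\alpha-1)}$, then $I_D-I^t\le\theta/(4\Delta)$.
In either case $I^t\ge\theta/(4\Delta)$ on $\B$, and Markov's inequality gives $\mu^*(\B)\le ctP_D$.
Together with \eqref{eq:Dsize}, this proves \eqref{eq:badmass}.
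\end{Proof}

The anchors are independent of $V$, and hence of $\B$.

\begin{lemma}\label{lem:extend}
Let $h$ be the classifier of Section~\ref{sec:extend}, formed with the true labels of all the anchors.
Then, in expectation over the anchors, $\EE\,\err(h)\le c\mu^*(\B)+1/M$.
\end{lemma}

\begin{Proof}
Let $x\in X_k\setminus\B$ be a test point of class $k$.
Among the anchors in $\BB(x,\rho)$, consider the first one that has label $k$ or lies in $\B$.
Suppose that it exists and has label $k$.
It is linked to $x$ by Lemma~\ref{lem:same}, and no earlier anchor is linked to $x$ by Lemma~\ref{lem:different}.
Hence $h(x)=k$.

The probability that it does not exist is at most $\exp(-m\rho^\alpha/A)\le1/M$.
The probability that it exists and has another label is at most
$$\frac{\mu^*(\B\cap\BB(x,\rho))}{\mu_k(\BB(x,\rho))}\le A\rho^{-\alpha}\mu^*(\B\cap\BB(x,\rho)).$$
By Fubini's theorem, the integral of the right side with respect to $d\mu^*(x)$ is at most $A^3\mu^*(\B)$.
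Test points in $\B$ add at most $\mu^*(\B)$ to the error.
\end{Proof}

\subsection{Proofs of the main theorems}\label{sec:mainproofs}

\noindent\textsc{Proof of Theorem~\ref{thm:lower}.}

\smallskip
Fix the learner, and let $\R$ be the supremum of $\EE(1-\F(h))$ over $\mathcal T$.
For (a) and (b), it is enough to bound $\R$ from below.
We will check that each model used satisfies $\omega(t)\le ct^\beta$, and we take $A_0$ to be the largest of these constants.
Since $\omega\le1$, Lemma~\ref{lem:models} reduces this check to the estimate
\begin{equation}\label{eq:check}
\nu(\BB(W,2t))\le ct^\beta,\qquad\eta/4<t\le1/4.
\end{equation}
In Steps 1 to 4, we define $\eta$ and $b=(p+1)\eta$ by
\begin{equation}\label{eq:subcritical}
(M+2)\,ab^\alpha=1/2.
\end{equation}
Thus $\eta<1$, and $\eta$ is comparable to $M^{-1/\alpha}$.

\medskip
\noindent\emph{Step 1: the bound that does not depend on $Q$.}
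Let $W$ be a ball of radius $\eta^{\beta/\alpha}$ centered in $\supp(\nu)$, with its complement as the only room.
For $\eta/4<t\le1/4$, we have $\nu(\BB(W,2t))\le c(\eta^\beta+t^\alpha)\le c_1t^\beta$, which is \eqref{eq:check}.
If $\xi_{M+1}\in W$ and no other $\xi_i$ is within $b$ of it, then $\K=\{M+1\}$ and $\Omega$ holds.
By \eqref{eq:subcritical}, this has probability at least $\eta^\beta/(2a)$.
Lemma~\ref{lem:flip} gives
\begin{equation}\label{eq:floor}
\R\ge c\eta^\beta\ge c_1M^{-\beta/\alpha}\ge c_1/M.
\end{equation}

\medskip
\noindent\emph{Step 2: the rooms.}
Put
$$n=\lceil3\log_2(M+2)\rceil+1,\qquad w=nb,\qquad P=c_*\eta^{\beta-1}/n.$$
For part (a), we choose
\begin{equation}\label{eq:choiceactive}
N=2(Q+1),\qquad\rho=(P/N)^{1/(\alpha-1)}.
\end{equation}
For part (b), we choose
\begin{equation}\label{eq:choicepassive}
\rho=\min\left\{\tfrac13\bigl(2a(Q+1)\bigr)^{-1/\alpha},\ P^{1/(\alpha-1)}\right\},\qquad N=\lfloor P\rho^{1-\alpha}\rfloor.
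\end{equation}
In both cases $N\ge1$, $\rho\le1$, and $P/2\le N\rho^{\alpha-1}\le P\le c_*$.
We will show that
\begin{equation}\label{eq:goal}
\R\ge c\rho P.
\end{equation}
Since $P$ is comparable to $M^{-(\beta-1)/\alpha}/\log M$, the estimates \eqref{eq:floor} and \eqref{eq:goal} imply \eqref{eq:lower} and \eqref{eq:lowerpassive}.

If $\rho<2w$, then $\rho P\le c\eta^\beta$, and \eqref{eq:goal} follows from \eqref{eq:floor}.
So let $\rho\ge2w$, and take the wall $W$ of Lemma~\ref{lem:walls}.
The rooms are the sets $O_j=\{\xi:|\xi-u_j|<r_j-w\}$, $1\le j\le N$, and the rest of the complement of $W$.
We have
\begin{equation}\label{eq:rooms}
\BB(u_j,\rho/4)\subseteq O_j\subseteq\BB(u_j,r_j+w)\subseteq\BB(u_j,3\rho),
\end{equation}
and the balls $\BB(u_j,3\rho)$ are disjoint.
For $\eta/4<t\le1/4$ we have $w+t\le cnt$, so that \eqref{eq:wallmass} gives
$$\nu(\BB(W,2t))\le c(nPt+t^\alpha)\le c(\eta^{\beta-1}t+t^\alpha)\le c_1t^\beta.$$
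The last step uses $1\le\beta\le\alpha$.
Hence all the models $\mu^\sigma$ belong to $\mathcal T$.

\medskip
\noindent\emph{Step 3: the sample does not cross the wall.}
Let $\mathcal L$ be the event that there are distinct indices $i_1,\dots,i_n\le M+2$ with $|\xi_{i_l}-\xi_{i_{l+1}}|\le b$ for $1\le l<n$.
By \eqref{eq:subcritical},
\begin{equation}\label{eq:chain}
\Prob(\mathcal L)\le(M+2)^n(ab^\alpha)^{n-1}=(M+2)2^{1-n}\le M^{-2}.
\end{equation}
Suppose that $\mathcal L$ fails and that $\xi_{M+1}\in O_j$ for some $j\in\{1,\dots,N\}$.
We claim that $\xi_i\in\BB(u_j,r_j+w)$ for all $i\in\K$.

If not, there is a simple path in $\K$ from $M+1$ to an index whose point is outside this ball.
Stop the path at the first such index, and start it at the last earlier index whose point is in $O_j$.
All the intermediate points lie in $W$, and the final point is not in $O_j$.
So no two consecutive points on this path share a room.
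They must share a brick, and are therefore within $b$ of each other.
The two ends are more than $2w=2nb$ apart, so the path has more than $n$ vertices.
Then $\mathcal L$ holds, a contradiction.

\medskip
\noindent\emph{Step 4: many rooms are not reached by any query.}
Call $j\in\{1,\dots,N\}$ \emph{free} if $\BB(u_j,3\rho)$ contains neither $\xi_{M+2}$ nor any $\xi_i$ whose label was queried.
With the choice \eqref{eq:choiceactive}, at least $N-Q-1=N/2$ indices are free.
For a passive learner and the choice \eqref{eq:choicepassive}, each $j$ is free with probability at least $1-(Q+1)a(3\rho)^\alpha\ge1/2$.
In both cases, the expected number of free indices is at least $N/2$.

By Step 3, $\Omega$ holds if $\mathcal L$ fails and $\xi_{M+1}\in O_j$ for a free $j$.
The set of free indices is independent of $\xi_{M+1}$.
So \eqref{eq:rooms} and \eqref{eq:chain} give
$$\Prob(\Omega)\ge\frac N2\cdot\frac{(\rho/4)^\alpha}{a}-M^{-2}\ge c\rho P-M^{-2}.$$
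By Lemma~\ref{lem:flip}, $8\R+M^{-2}\ge c\rho P$.
Since $M^{-2}\le c\R$ by \eqref{eq:floor}, this proves \eqref{eq:goal}, and with it parts (a) and (b).

\medskip
\noindent\emph{Step 5: part (c).}
Let $\beta=1$.
We take $\eta=w=0$, so that there are no bricks, and use Lemma~\ref{lem:walls} with $N=2(Q+1)$ and $\rho=(c_*/N)^{1/(\alpha-1)}$.
The rooms are defined as in Step 2.
The resulting finite family of models does not depend on $M$, and \eqref{eq:check} follows from \eqref{eq:wallmass}.
If $\xi_{M+1}\in O_j$, then $\K=\{i:\xi_i\in O_j\}$.
Hence Step 4 applies without the event $\mathcal L$, and gives $\Prob(\Omega)\ge cN\rho^\alpha\ge c_1Q^{-1/(\alpha-1)}$.
Lemma~\ref{lem:flip} completes the proof.
\qed

\bigskip
\noindent\textsc{Proof of Theorem~\ref{thm:one}.}

\smallskip
By \eqref{eq:G}, we may condition on the points $x_i$, $i>M/2$, and assume $\G$.
Since $\rho=1$, Lemma~\ref{lem:same} shows that any two anchors of the same class are linked.
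So the representatives have distinct labels, and there are at most $K$ of them.

Continue the anchors to an infinite independent sequence, and let $\tau$ be the first index by which all classes have appeared.
Each class has mass at least $1/A$, so that $\EE\tau\le A^2$ and $\Prob(\tau>m)\le Ae^{-m/A}\le c/M$.
The event $\{\tau\ge i\}$ is independent of the $i$-th anchor.
Hence the probability that one of the first $\tau$ anchors lies in $\B$ is at most
$$\sum_{i\ge1}\Prob(\tau\ge i)\,\mu^*(\B)\le A^2\mu^*(\B).$$
Suppose that this does not happen, and that $\tau\le m$.
By Lemmas~\ref{lem:same} and \ref{lem:different}, the representatives are then exactly the first anchors of the $K$ classes, and a point of $X_k\setminus\B$ is linked to the representative of class $k$ and to no other.
So $\err(h)\le\mu^*(\B)$ in this case.
Now \eqref{eq:one} follows from \eqref{eq:badmass}.

Without queries, we number the representatives in order and use these numbers as labels.
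On $\G$ this gives the same clusters, and hence the same $F$-score.
\qed

\bigskip
\noindent\textsc{Proof of Theorem~\ref{thm:upper}.}

\smallskip
Write $L=\log M$, and assume $\G$ as before.
For a model in $\mathcal M(\alpha,\beta,A)$, Lemma~\ref{lem:different} gives $\mu^*(\B)\le c\rho\eta^{\beta-1}$.
Also $1/M\le\eta^\alpha\le\rho\eta^{\beta-1}$.
By Lemma~\ref{lem:extend}, the classifier formed with the true labels of the anchors satisfies
\begin{equation}\label{eq:oracle}
\EE\,\err(h)\le c\rho\eta^{\beta-1}.
\end{equation}
Theorem~\ref{thm:one} gives, without any labels,
\begin{equation}\label{eq:nolabels}
\EE(1-\F(h))\le c(L/M)^{(\beta-1)/(\alpha-1)}.
\end{equation}

(a) If $C_1$ is large, the following statements hold together with probability at least $1-c/M$.
\begin{enumerate}
\item Every class occurs among the first $\lceil C_1L\rceil$ anchors.
\item For every $k$, each point of $X_k$ is within $\rho/3$ of an anchor of class $k$.
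\item Each anchor is within $\rho$ of at most $cL$ other anchors.
\item At most $c(m\mu^*(\B)+L)$ anchors lie in $\B$.
\end{enumerate}
The first two follow from a union bound as in \eqref{eq:G}, using balls of radius $\rho/6$ for the second.
The last two follow from Proposition~\ref{prop:background}(b), since $mA^2\rho^\alpha\le cL$.
Assume that all four hold.

Each $X_k$ is connected.
Indeed, a splitting of $X_k$ into two nonempty disjoint compact sets would violate \eqref{eq:cohesive} with $s=1$.
By the second statement and Lemma~\ref{lem:same}, the anchors of class $k$ therefore span a connected subgraph of $\Gamma$.
Algorithm~\ref{alg:bisect} deletes only edges whose ends have different labels, so this subgraph stays connected.
It contains a queried anchor by the first statement.
When the algorithm ends, the queried anchors in each component agree.
Hence every anchor receives its true label.

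By Lemma~\ref{lem:different}, an edge of $\Gamma$ whose ends have different labels has an end in $\B$.
By the third and fourth statements and \eqref{eq:m}, there are at most $cL^2(1+\eta^{\beta-1}\rho^{1-\alpha})$ such edges.
Each bisection deletes one of them and uses at most $\lceil\log_2m\rceil$ queries.
The total number of queries is thus at most
\begin{equation}\label{eq:queries}
C_2L^3\left(1+\eta^{\beta-1}\rho^{1-\alpha}\right)
\end{equation}
for some $C_2=C_2(\alpha,A)$.

If $Q\ge2C_2L^3$, we take
$$\rho=\max\left\{\eta,\ \left(2C_2L^3\eta^{\beta-1}/Q\right)^{1/(\alpha-1)}\right\}\in[\eta,1].$$
Then \eqref{eq:queries} is at most $Q$.
The exceptional events add at most $c/M$ to the error.
So \eqref{eq:oracle} gives
$$\EE\,\err(h)\le c\left\{\eta^\beta+\left(L^3\eta^{\alpha(\beta-1)}/Q\right)^{1/(\alpha-1)}\right\}.$$
By \eqref{eq:eta} and Lemma~\ref{lem:fscore}, this implies \eqref{eq:upper}.
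If $Q<2C_2L^3$, then \eqref{eq:upper} follows from \eqref{eq:nolabels}.
If in addition $Q\ge A$, then $Q\ge K$, and Theorem~\ref{thm:one} gives the same bound for $\EE\,\err(h)$.

(b) The second bound in \eqref{eq:upperpassive} is \eqref{eq:nolabels}.
If $Q<2C_1L$, it implies the first.
If $Q\ge2C_1L$, we take $\rho=\max\{\eta,(2C_1L/Q)^{1/\alpha}\}$.
Then $m\le Q$, so the labels of all the anchors are available.
Since $Q\le M$, we have $\rho\le c(L/Q)^{1/\alpha}$, and \eqref{eq:oracle} gives the first bound.
The learner uses whichever of the two procedures has the smaller bound.
\qed

\section{Conclusions}\label{sec:conclusions}

For cohesive classes, the aim of \cite{CM} to classify with one label per class can be met whenever the remainder in the fine structure has mass $o(\eta)$, and it cannot be met in general at $O(\eta)$.
When the remainder has mass $O(\eta^\beta)$, the best possible $F$-score is governed by the product $QM^{\beta-1}$ until the fully supervised rate is reached.
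The lower bound holds even for two isometric copies of a cube, and it is matched by replacing the edges of a neighborhood graph with a minimum cut test.

Our upper and lower bounds differ by powers of $\log M$.
The lower bound uses an ambient dimension of at least $2p+2$, and classes that are embedded isometrically but not smoothly.
We have not determined the exact logarithmic factors, or the optimal rate in smaller ambient dimension.

\end{document}
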